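# Beyond Quadratic Convergence for Simultaneously Structured Data: The Optimal Order of Iteratively Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kümmerle and Maly recover row-sparse, low-rank matrices by an iteratively reweighted least squares (IRLS) method that adds one weight operator per structure and has a locally quadratic rate. We determine how far this order can be raised. For $d$-way tensors with low-rank and row-sparse unfoldings, we multiply the rank weights of the modes. The resulting IRLS method converges with order $p\in\{2,\dots,d\}$ once the number $m$ of Gaussian measurements reaches an explicit threshold $D_{p-1}$. For rank one and sparsity $s$, the thresholds are $D_j\approx\binom dj s^j$. We prove a matching lower bound. If $m\le(1-\gamma)D_p$, no method that accesses the measurement operator through a moderate number of linear system solves exceeds order $p$, even with arbitrary weights, unlimited memory and unlimited computation. For rank one, every step of this staircase is therefore located up to a factor $1-\gamma$.

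## 1 Introduction

A signal with several low-dimensional structures can often be identified from fewer linear observations
$$y=\mathcal A(X_\star)\in\mathbb R^m$$
than any single structure would require. For matrices that are both low-rank and row-sparse, sums of the usual convex penalties do not realize this gain [OJF+15]. Kümmerle and Maly [KM23] therefore designed a non-convex IRLS method whose weight operator is the sum of a rank term and a sparsity term. Their main theorem states local quadratic convergence from a nearly minimal number of measurements. They propose tensors and further combinations of structures as future work.

Order two is also the best rate we know of for other low-rank methods that solve one least squares problem per iteration. We ask what one solve can achieve when the weights are unrestricted.

Consider $X_\star\in\mathbb R^{n_1\times\dots\times n_d}$ whose $i$-th unfolding has rank $r$ and is supported on $s_i$ rows. The setting of [KM23] is $d=2$, $s_1=s$, $s_2=n_2$. The answer is governed by the numbers
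$$D_j^{(r)}=\sum_{I\subset[d],\,|I|\le j}r^{d-|I|}\prod_{i\in I}(s_i-r),\qquad D_j:=D_j^{(1)}.$$
For rank one, $D_1$ counts the degrees of freedom, and $D_j$ is the dimension of the $j$-th osculating space of the model.

### 1.1 Contribution

(i) We extend the weight operator of [KM23] to tensors by multiplying rank weights and adding sparsity weights. Theorem 2.3 shows that the resulting method has local order $p$ when $D_{p-1}^{(r)}\le m\le D_p^{(r)}$. The method does not know $p$. If the rank weights are added instead, a step from a rank-one point is in general only quadratic (Remark 2.4).

(ii) Theorem 2.6 shows that order $p$ cannot be exceeded when $m\le(1-\gamma)D_p$. It holds for Gaussian measurements and for all adaptive, randomized methods built from linear system solves. In the rank-one setting of Corollary 2.7, no such method saves more than one iteration over ours.

(iii) Theorem 2.8 concerns the convergence radius in the matrix setting of [KM23]. On ill-conditioned matrices, every such method converges at best linearly until its error is within a polynomial factor of the smallest nonzero singular value.

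A second structure can thus raise the order of convergence. For example, take $d=4$, $r=1$, $n_i=1000$ and $s_i=20$. Convergence is cubic from $m=2243$ measurements, although rank-one tensors without sparsity have $3997$ degrees of freedom.

### 1.2 Related Work

**Iteratively reweighted least squares.** Local superlinear rates go back to [DDFG10] for sparse vectors and to [KS18] for low-rank matrices. The two-sided product weight that we generalize is the one of [KMV21, KM23]. Our upper bound follows their scheme, which combines the optimality condition with coercivity on $\ker\mathcal A$. The new feature is that the coercivity constant tends to zero, at a speed determined by $m$. Krämer [Krä21] studies tensor IRLS with sums over unfoldings. In [KMS26], a counterexample limits the linear rate of one-sided weights for the nuclear norm.

**Gauss–Newton methods.** Least squares over tangent spaces converges quadratically for matrices [LHLZ22, WCXY26] and for tensors [LZ23]. Subspaces spanned by higher derivatives are classical in reduced basis methods [Por85], as are Kronecker covariances in statistics [Hof11].

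**Lower bounds.** The maximal order of an iteration is a classical topic [TW80]. Worst-case bounds are known for derivative oracles [NY83, ASS19] and for Gauss–Newton methods on general nonlinear systems [YG26]. Those bounds use specially constructed functions. Bounds for matrix-vector queries to a random matrix [SER18, BHSW20] exploit that the unexplored part of the matrix remains Gaussian. A linear solve destroys this property, because it tilts the conditional law by a determinant. We control this factor through a change of variables that preserves all earlier answers.

### 1.3 Notation

We write $X_{(i)}$ for the $i$-th unfolding of $X$. The $l$-th singular value and the $l$-th largest row norm of a matrix are $\sigma_l$ and $\rho_l$; both are zero if $l$ is out of range. The orthogonal projection onto a subspace $V$ is $P_V$, and $P_S$ restricts to an index set $S$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for linear maps. We set
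$$n=\max_i n_i,\qquad \nu=\min_i s_i,\qquad N=s_1\cdots s_d=D_d.$$
A Gaussian operator has independent $\mathcal N(0,1/m)$ entries and is independent of $X_\star$.

## 2 IRLS for Sparse and Low-Rank Tensors

Call mode $i$ *sparse* if $s_i<n_i$. In that case, $S_i$ is the set of the $s_i$ nonzero rows of $X_{\star(i)}$. Otherwise $S_i=[n_i]$. Put $S=S_1\times\dots\times S_d$.

### 2.1 How to Combine Several Rank Weights

**Definition 2.1.** For a tensor $X$ and $\varepsilon>0$, let $h_\varepsilon(t)=\varepsilon/\max\{t,\varepsilon\}$ and
$$L_i=h_\varepsilon\big((X_{(i)}X_{(i)}^*)^{1/2}\big),\qquad R_i=\operatorname{diag}\big(h_\varepsilon(\|(X_{(i)})_{l,:}\|)^d\big)_{l\in[n_i]}.$$
The weight operator is $W_{X,\varepsilon}=W^{lr}+W^{sp}$, where
$$W^{lr}=L_1\otimes\dots\otimes L_d,\qquad W^{sp}=\sum_{i\text{ sparse}}\mathrm{Id}\otimes\dots\otimes R_i\otimes\dots\otimes\mathrm{Id}.$$

The smoothing parameter will be
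$$\operatorname{tail}(X)=\max_i\max\{\sigma_{r+1}(X_{(i)}),\rho_{s_i+1}(X_{(i)})\},$$
which is at most $\|X-X_\star\|$.

> **Algorithm 1** (IRLS with product weights)
>
> **Input:** $\mathcal A$, $y$, $r$, $(s_i)$, a tensor $X^{(0)}$, and a positive $\varepsilon_0\ge\operatorname{tail}(X^{(0)})$.
>
> For $k=0,1,\dots$:
> 1. Set $X^{(k+1)}=\arg\min\{\langle X,W_{X^{(k)},\varepsilon_k}X\rangle:\mathcal A(X)=y\}$.
> 2. Set $\varepsilon_{k+1}=\operatorname{tail}(X^{(k+1)})$, and stop if it is zero.

For $d=2$, Definition 2.1 gives the operator of [KM23] with equal smoothing parameters. Unlike [KM23], we do not force the parameter to decrease.

### 2.2 Local Convergence of Order $p$

Let $P_i^\star$ project onto the column space of $X_{\star(i)}$. For $I\subset[d]$, define the mutually orthogonal projections $Q_I$ and the spaces $O_j$ by
$$Q_I=\bigotimes_{i\in I}(P_{S_i}-P_i^\star)\otimes\bigotimes_{i\notin I}P_i^\star,\qquad O_j=\operatorname{ran}\sum_{|I|\le j}Q_I. \tag{1}$$
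Each factor acts on its own mode, and $\dim O_j=D_j^{(r)}$.

**Definition 2.2.** Let $\kappa\ge2$. The pair $(\mathcal A,X_\star)$ is *$(p,\kappa)$-regular* if:

- $n$, $\|\mathcal A\|$ and $\|X_\star\|$ are at most $\kappa$;
- the nonzero singular values of all unfoldings, and the nonzero row norms in sparse modes, are at least $1/\kappa$;
- for all $Z\in O_{p-1}$ and $z\in\mathbb R^m$,
$$\|\mathcal AZ\|\ge\|Z\|/\kappa,\qquad\|P_{O_p}\mathcal A^*z\|\ge\|z\|/\kappa. \tag{2}$$

If $\mathcal A$ is Gaussian and $D_{p-1}^{(r)}\le m\le D_p^{(r)}$, then (2) holds with probability at least $1-5m/\kappa$. This follows by applying Fact B.4 to square submatrices.

**Theorem 2.3 (Local Convergence of Order $p$).** There is $C=C(d)$ with the following property. Let $2\le p\le d$, let $(\mathcal A,X_\star)$ be $(p,\kappa)$-regular, and put
$$\mu=\kappa^C,\qquad e_k=\max\{\|X^{(k)}-X_\star\|,\varepsilon_k\}.$$
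If $e_0<1/\mu$, then Algorithm 1 satisfies
$$e_{k+1}\le\mu e_k^{\,p}\qquad\text{and}\qquad e_k\le(\mu e_0)^{p^k},$$
and it can stop only at $X_\star$.

**Remark 2.4.** Suppose instead that $W$ is the sum, over the $d$ unfoldings, of the rank weights of [KM23]. Let no mode be sparse, and start from a fixed rank-one tensor $X$. Form (1) at $X$. Then $\|W\|\le d$, and $W$ acts on $\operatorname{ran}Q_I$ as a scalar, which is at least $1$ if $|I|\ge2$.

The next iterate satisfies $P_{\ker\mathcal A}WX^+=0$, so $d\|X^+-X_\star\|\ge\|P_{\ker\mathcal A}WX_\star\|$. For Gaussian $\mathcal A$ and every $m\le N/2$, it follows that
$$\mathbb E\|X^+-X_\star\|^2\ge\operatorname{dist}(X_\star,O_1(X))^2/(2d^2).$$
For unit rank-one tensors, this distance is at least of order $e^2$ when two factors deviate by angles of order $e$.

### 2.3 A Matching Lower Bound

**Definition 2.5.** Let $k,q\ge1$. A *$(k,q)$-method* receives $y$ and performs $k$ rounds. In each round it chooses a square system
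$$K(\mathcal A)w=z,\qquad K(\mathcal A)=B+\sum_{l=1}^q\big(C_l\mathcal AF_l+C_l'\mathcal A^*F_l'\big), \tag{3}$$
and receives the solution $w$. The size of the system is arbitrary but fixed in advance, and the system must be nonsingular almost surely. The matrices $B,C_l,F_l,C_l',F_l'$, the vector $z$ and the final output $\widehat X$ are arbitrary Borel functions of $y$, the earlier answers and a random seed.

Already $q=1$ covers:

- an IRLS step with any weight, via $WX+\mathcal A^*\lambda=0$ and $\mathcal AX=y$;
- least squares over any subspace, hence Gauss–Newton and alternating steps;
- penalized least squares and Newton steps;
- products with $\mathcal A$ or $\mathcal A^*$.

Larger $q$ permits several solves per round, in parallel or chained linearly.

We draw the ground truth around a warm start of accuracy about $\tau\in(0,1]$:
$$X_\star=X_0+u_1\otimes\dots\otimes u_d,\qquad u_i\sim\mathcal N(\bar u_i,\tau^2\mathrm{Id}/s_i)\ \text{on }\mathbb R^{S_i}. \tag{4}$$
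The $u_i$ are independent, $\|\bar u_i\|^2=1-\tau^2$, and $X_0$ is a fixed tensor supported on $S$ with $\|X_0\|\le1/2$. The method may know $S$, $X_0$, $\tau$ and the $\bar u_i$. Taking $X_0=0$ gives rank one, and other choices give higher ranks.

**Theorem 2.6 (Order Barrier).** For $d\ge2$ and $\gamma\in(0,1)$ there is $c>0$ with the following property. Let $2\le p\le d$, let $\mathcal A$ be Gaussian, and assume
$$1\le m\le(1-\gamma)D_p,\qquad kq\log N\le c\nu.$$
Under (4), every $(k,q)$-method satisfies
$$\|\widehat X-X_\star\|\ge(\tau N^{-8})^{p^k}$$
with probability at least $1-e^{-c\nu}$.

**Corollary 2.7 (Optimal Order).** In Theorem 2.6, let also $m\ge D_{p-1}$ and $X_0=0$, and let the entries of each $\bar u_i$ on $S_i$ have equal modulus. Start Algorithm 1 at $\bigotimes_i\bar u_i$ with $\varepsilon_0=\tau$. There is $C=C(d)$ such that, for $\tau\le n^{-3C}$ and any given $(k,q)$-method,
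$$\|X^{(k+1)}-X_\star\|\le(\tau n^{C})^{p^{k+1}}\le(\tau n^{-C})^{p^k}\le\|\widehat X-X_\star\|$$
with probability at least $1-C/n-2e^{-c\nu}$.

The staircase ends at $m=D_d=N$, where one least squares solve on $S$ is exact. For matrices it has only the step $p=2$. Finite orders above two require at least three modes.

### 2.4 The Radius Must Depend on the Smallest Singular Value

The radii in [KM23] and in Theorem 2.3 shrink with $\sigma_r$. No choice of weights removes this dependence.

**Theorem 2.8.** Let $d=2$, $N=sn_2$ and $\beta=N^{-7}$. Let $\mathcal A,m,k,q$ be as in Theorem 2.6 with $p=2$. For $r\le\nu/4$, let
$$X_\star=\sum_{l=0}^{r-1}\beta^lu_lv_l^*,$$
with independent $u_l\sim\mathcal N(0,\mathrm{Id}/s)$ on $\mathbb R^{S_1}$ and $v_l\sim\mathcal N(0,\mathrm{Id}/n_2)$. Suppose a $(k,q)$-method is told the first $\ell\ge1$ summands, where $\ell+k\le r-1$. Then, with probability at least $1-e^{-c\nu}$,
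$$\|\widehat X-X_\star\|_F\ge\beta^{\ell+k+1}.$$

With high probability, the warm start has error of order $\beta^\ell$, and $\sigma_r(X_\star)$ is of order $\beta^{r-1}$. Between these scales, convergence is at best linear with rate $\beta$.

## 3 Discussion of Computational Complexity

Step 1 of Algorithm 1 returns $W^{-1}\mathcal A^*(\mathcal AW^{-1}\mathcal A^*)^{-1}y$. As for additive weights, this involves one $m\times m$ system. Order $p$ reduces the number of iterations for high accuracy by a factor $\log_2p$ relative to order two. Gauss–Newton steps solve smaller systems, so we claim no saving in arithmetic operations over them.

Some bound on $kq$ is necessary in Theorem 2.6, since one round with $q=m$ reveals all of $\mathcal A$. The bound is mild for iterative methods. With $q=1$, it covers accuracies that are doubly exponentially small in $\nu/\log N$.

## 4 Conclusion, Limitations and Future Work

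**Conclusion.** For sparse rank-one tensors, and away from the thresholds, the best order per linear solve is the index of the first osculating space whose dimension exceeds $m$. Product weights attain this order without tuning.

**Limitations and future work.** Theorem 2.3 is local and noiseless, with an inverse polynomial radius. For $d\ge3$ we do not know whether Algorithm 1 is a majorize-minimize scheme. For $r\ge2$, the upper and lower thresholds can differ by a factor of up to $r^d$. The window just below each $D_p$ remains open. The constants in the lower bounds are not optimized, so these are statements about large dimensions.

## References

[ASS19] Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

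[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[DDFG10] I. Daubechies, R. DeVore, M. Fornasier, C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.*, 2010.

[Hof11] P. Hoff. Separable covariance arrays via the Tucker product, with applications to multivariate relational data. *Bayesian Anal.*, 2011.

[KM23] C. Kümmerle, J. Maly. Recovering simultaneously structured data via non-convex iteratively reweighted least squares. *NeurIPS*, 2023.

[KMS26] C. Kümmerle, T. Masak, D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765.

[KMV21] C. Kümmerle, C. Mayrink Verdun. A scalable second order method for ill-conditioned matrix completion from few samples. *ICML*, 2021.

[Krä21] S. Krämer. Asymptotic log-det sum-of-ranks minimization via tensor (alternating) iteratively reweighted least squares. Preprint, 2021.

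[KS18] C. Kümmerle, J. Sigl. Harmonic mean iteratively reweighted least squares for low-rank matrix recovery. *JMLR*, 2018.

[LHLZ22] Y. Luo, W. Huang, X. Li, A. R. Zhang. Recursive importance sketching for rank constrained least squares: algorithms and high-order convergence. arXiv:2011.08360.

[LZ23] Y. Luo, A. R. Zhang. Low-rank tensor estimation via Riemannian Gauss–Newton: statistical optimality and second-order convergence. *JMLR*, 2023.

[NY83] A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[OJF+15] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory*, 2015.

[Por85] T. Porsching. Estimation of the error in the reduced basis method solution of nonlinear equations. *Math. Comp.*, 1985.

[PR93] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

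[Rem36] E. Remez. Sur une propriété des polynômes de Tchebycheff. *Comm. Inst. Sci. Kharkow*, 1936.

[SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[SST06] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.

[TW80] J. Traub, H. Woźniakowski. *A General Theory of Optimal Algorithms*. Academic Press, 1980.

[War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

[WCXY26] X. Wu, J.-F. Cai, Z. Xu, Z. Yang. Rank-optimal sample complexity of Riemannian Gauss–Newton for low-rank matrix recovery. arXiv:2611.01542.

[YG26] N. Yudin, A. Gasnikov. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355.

## Appendix A: Proofs

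### A.1 Proof of Theorem 2.3

Drop the iteration index, and write $\lesssim$ for inequality up to a factor $\kappa^{C'(d)}$. Since $e\le\kappa^{-C}$, choosing $C$ large makes $e$ small compared with every such factor below.

**Step 1: perturbation.** Each $X_{(i)}$ has $r$ singular values in $[1/(2\kappa),2\kappa]$, and the others are at most $\varepsilon$. In a sparse mode, the rows in $S_i$ have norm at least $1/(2\kappa)$, and the others have norm at most $\varepsilon$.

Let $U_i\Sigma_iV_i^*$ be the rank-$r$ truncation of $X_{(i)}$. Put $P_i=U_iU_i^*$, and let $\widetilde P_i$ project onto $\operatorname{ran}(P_{S_i}U_i)$. From $U_i=X_{(i)}V_i\Sigma_i^{-1}$ we get
$$\|(\mathrm{Id}-P_{S_i})U_i\|\le2\kappa\sqrt n\,\varepsilon,\qquad\|(\mathrm{Id}-P_i^\star)U_i\|\le2\kappa e.$$
The projections $P_i$, $\widetilde P_i$ and $P_i^\star$ all have rank $r$, and $\|L_iP_i\|\le2\kappa\varepsilon$. Hence
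$$\|\widetilde P_i-P_i\|\lesssim\varepsilon,\qquad\|\widetilde P_i-P_i^\star\|\lesssim e,\qquad\|L_i\widetilde P_i\|\lesssim\varepsilon. \tag{5}$$

Define $\widetilde Q_I$ and $\widetilde O_j$ as in (1), using $\widetilde P_i$. By (5), condition (2) holds for $\widetilde O_{p-1}$ and $\widetilde O_p$ with $2\kappa$ in place of $\kappa$. Since $X_\star=(\bigotimes_iP_i^\star)X_\star$, we also have
$$\|\widetilde Q_IX_\star\|\lesssim e^{|I|}. \tag{6}$$

**Step 2: a comparison point.** By (2) and (6), there is $Z\in\widetilde O_p$ with
$$\mathcal AZ=\mathcal A(X_\star-P_{\widetilde O_p}X_\star),\qquad\|Z\|\lesssim e^{p+1}.$$
Then $Y=P_{\widetilde O_p}X_\star+Z$ lies in $\widetilde O_p$ and satisfies $\mathcal AY=y$. Moreover, $\|Y-X_\star\|\lesssim e^{p+1}$, and $\|\widetilde Q_IY\|\lesssim e^{|I|}$ for $|I|\le p$.

By (5), $\|W^{lr}\widetilde Q_I\|\lesssim\varepsilon^{d-|I|}$. Also $\|W^{sp}P_S\|\lesssim\varepsilon^d$. Using $\varepsilon\le e$, we obtain
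$$\|WY\|\lesssim\sum_{j=0}^p\varepsilon^{d-j}e^j\lesssim\varepsilon^{d-p}e^p. \tag{7}$$

**Step 3: coercivity.** Let
$$\Pi=\sum_{|I|\le p-1}\ \bigotimes_{i\in I}(\mathrm{Id}-P_i)\otimes\bigotimes_{i\notin I}P_i.$$
The eigenvalues of the $L_i$ and $R_i$ give
$$W^{lr}\succeq\Big(\frac{\varepsilon}{2\kappa}\Big)^{d-p}(\mathrm{Id}-\Pi),\qquad W^{sp}\succeq\mathrm{Id}-P_S.$$
The map $P_S$ sends $\operatorname{ran}\Pi$ into $\widetilde O_{p-1}$. For $\Xi\in\ker\mathcal A$, condition (2) therefore yields $\|P_S\Pi\Xi\|\le2\kappa^2\|\Xi-P_S\Pi\Xi\|$. Hence
$$\|\Xi\|\lesssim\|(\mathrm{Id}-P_S)\Xi\|+\|(\mathrm{Id}-\Pi)\Xi\|,$$
and so
$$\varepsilon^{d-p}\|\Xi\|^2\lesssim\langle\Xi,W\Xi\rangle. \tag{8}$$

**Step 4: conclusion.** Take $\Xi=X^+-Y\in\ker\mathcal A$. Optimality of $X^+$ gives $\langle\Xi,W\Xi\rangle=-\langle\Xi,WY\rangle$. By (7) and (8), $\|\Xi\|\lesssim e^p$. Thus $e^+=\|X^+-X_\star\|\le\mu e^p$. Since $\mu e^+\le(\mu e)^p$, induction gives the second bound.

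Finally, suppose $\mathcal AX=y$ and $\operatorname{tail}(X)=0$. Then $X\in\widetilde O_0$, and the subspace estimates of Step 1 still hold. Applying (2) and (6) to $X-P_{\widetilde O_{p-1}}X_\star$ gives $e\lesssim e^p$, which forces $e=0$. ∎

### A.2 Proofs of the Lower Bounds

The argument tracks the distance from $X_\star$ to the span of the tensors to which $\mathcal A$ has been applied. If this distance is $t$, the factors of $X_\star$ can move by nearly $t$ without changing any answer. After such a move, the next round misses $X_\star$ by nearly $t^p$. We state three lemmas that make this precise and prove them in Appendix B.

Constants $C,c_1,c_2>0$ depend only on $d$ and $\gamma$. We assume $kq\log N\le a\nu$, where $a>0$ is small and chosen last. In particular, $\nu$ and $N$ are as large as needed.

Condition on the columns of $\mathcal A$ outside $S$, absorb them into $B$ in (3), and restrict $\widehat X$ to $S$. We may then assume $n_i=s_i$.

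In the *perturbed run* with parameter $\xi>0$, the method receives
$$w_0=y+\xi\zeta_0,\qquad w_j=K_j(\mathcal A)^{-1}(z_j+\xi\zeta_j),$$
where the $\zeta_j$ are independent standard Gaussian vectors. The run aborts at a singular system. Events that involve round $j$ are understood to require that the run has not aborted by then.

**Lemma A.1.** If $\mathbb P(\|\widehat X-X_\star\|<t)\le\alpha$ for the perturbed runs of all deterministic Borel methods and all $\xi>0$, then the same bound holds for every $(k,q)$-method.

We now work with a perturbed run and the slightly more general model
$$X_\star=X(u):=X_0+\omega\,u_1\otimes\dots\otimes u_d,$$
where $\omega>0$ and $X_0$ are arbitrary. By Fact B.1, the event
$$\Omega=\Big\{\|\mathcal A\|_F^2\le2N,\ \ \big|\|u_i\|-1\big|\le\tfrac1{4d},\ \ \|u_i-\bar u_i\|\le2\tau\ \text{ for all }i\Big\}$$
has probability at least $1-e^{-c_2\nu}$.

Let $V_j$ be the span of the vectors $F_lw$ from the first $j$ rounds, and $\Lambda_j$ the span of the vectors $F_l'w$. Both have dimension at most $jq$ and are determined by the transcript $\mathbf w=(w_0,\dots,w_j)$. Put
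$$\delta_j=\operatorname{dist}(X_\star,V_j),\qquad\text{so that }\delta_0=\|X_\star\|.$$

**A move that preserves the transcript.** Fix $\mathbf w$, a step size $\eta>0$ and vectors $b=(b_1,\dots,b_d)$. Given a state $x=(\mathcal A,u)$, define successively for $i=1,\dots,d$
$$E_i=\{h:P_{\Lambda_j}\mathcal A(u_1'\otimes\dots\otimes u_{i-1}'\otimes h\otimes u_{i+1}\otimes\dots\otimes u_d)=0\},$$
$$h_i=P_{E_i}b_i,\qquad u_i'=u_i+\eta h_i.$$
Each $E_i$ has codimension at most $kq$. Write $X=X(u)$, $X'=X(u')$, $\Delta=X'-X$ and $\phi=P_{V_j^\perp}X$. Whenever $\langle\phi,X'\rangle>0$, set
$$R=\mathrm{Id}-\frac{\Delta\phi^*}{\langle\phi,X'\rangle},\qquad\mathcal A'=\mathcal AR,\qquad T_bx=(\mathcal A',u').$$
Telescoping gives $P_{\Lambda_j}\mathcal A\Delta=0$. Also $RX'=X$, and $R$ is the identity on $V_j$. Therefore
$$\mathcal A'X'=\mathcal AX,\qquad\mathcal A'P_{V_j}=\mathcal AP_{V_j},\qquad P_{\Lambda_j}\mathcal A'=P_{\Lambda_j}\mathcal A. \tag{9}$$

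Let the $b_i\sim\mathcal N(0,\mathrm{Id}/s_i)$ be independent, and let $\mathcal B=\{\max_i\|b_i\|\le2\}$.

**Lemma A.2.** Let $t>0$ and $0<\eta\le N^{-3}\min\{\tau,t/\omega\}$. Let $\mathcal E$ be a Borel set of pairs $(x,\mathbf w)$ contained in $\Omega\cap\{\delta_j\ge t\}$. Then
$$\mathbb P(\mathcal E)\le N^{Ckq}\operatorname*{ess\,sup}_{(x,\mathbf w)}\ \mathbb P_b\big(\mathcal B,\ (T_bx,\mathbf w)\in\mathcal E\big),$$
where the essential supremum refers to Lebesgue measure.

**Lemma A.3.** Fix $(x,\mathbf w)$ with $1/2\le\|u_i\|\le2$ for all $i$, and let $\eta\le N^{-3}$ and $1\le p\le d$. Let $M(\theta)$, $\theta\in\mathbb R^{2q}$, be a matrix with $N$ rows and rank at most $(1-\gamma/2)D_p$. Suppose its entries are polynomials in $\theta$ of degree at most two that do not depend on $b$. Then
$$\mathbb P_b\Big(\mathcal B,\ \inf_\theta\operatorname{dist}\big(u_1'\otimes\dots\otimes u_d',\operatorname{ran}M(\theta)\big)<\eta^p/N\Big)\le N^{Cq}e^{-c_1\nu}.$$

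These lemmas control one round.

**Proposition A.4.** Let $m\le(1-\gamma)D_p$, and let $t,\eta$ be as in Lemma A.2. For $j<k$, each of the events
$$\Omega\cap\{\delta_j\ge t,\ \delta_{j+1}<\omega\eta^p/N\},\qquad\Omega\cap\{\delta_k\ge t,\ \|\widehat X-X_\star\|<\omega\eta/N\}$$
has probability at most $e^{-c_1\nu/2}$.

*Proof.* For the first event, condition on $\zeta_{j+1}$ and apply Lemma A.2. Fix $(x,\mathbf w)$. On $\mathcal B$, the condition $T_bx\in\Omega$ forces $1/2\le\|u_i\|\le2$, so we may assume these bounds.

The transcript determines the next system $K$ and its perturbed right-hand side $\tilde z$. If $\det K(\cdot)$ vanishes identically, the event is empty for this transcript. Otherwise $K(\mathcal A)$ is invertible for almost every $\mathcal A$, which we assume.

The moved operator has the form $\mathcal A'=\mathcal A+v\phi^*$, where $v$ depends on $b$ but $\phi$ does not. If $K(\mathcal A')w'=\tilde z$, then
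$$K(\mathcal A)w'=\tilde z-\sum_l\langle\phi,F_lw'\rangle C_lv-\sum_l\langle v,F_l'w'\rangle C_l'\phi.$$
Every linear combination of the vectors $F_lw'$ therefore lies, for some $\theta\in\mathbb R^{2q}$, in the range of
$$\Big(\sum_l\theta_lF_l\Big)K(\mathcal A)^{-1}\Big[\sum_l\theta_{q+l}C_l,\ \tilde z,\ C_1'\phi,\ \dots,\ C_q'\phi\Big].$$
Append $X_0$ and a basis of $V_j$ as further columns, and call the result $M(\theta)$. It does not depend on $b$ and has at most $m+kq+2\le(1-\gamma/2)D_p$ columns. At the moved state,
$$\delta_{j+1}\ge\omega\inf_\theta\operatorname{dist}\big(u_1'\otimes\dots\otimes u_d',\operatorname{ran}M(\theta)\big).$$
Lemmas A.2 and A.3 bound the probability by $N^{2Ckq}e^{-c_1\nu}$. This is at most $e^{-c_1\nu/2}$ for small $a$.

For the second event, $\widehat X$ is determined by the transcript. Apply the same lemmas with $j=k$, $p=1$ and the constant matrix $M=[X_0,\widehat X]$. ∎

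**Proof of Theorem 2.6.** Take $\omega=1$ and define
$$t_0=\tau/4,\qquad\eta_j=N^{-3}t_j,\qquad t_{j+1}=\eta_j^p/N.$$
On $\Omega$ we have $\delta_0\ge3/4-1/2\ge t_0$. Apply Proposition A.4 repeatedly. Outside an event of probability $e^{-c_2\nu}+(k+1)e^{-c_1\nu/2}\le e^{-c\nu}$, a completed run has $\delta_j\ge t_j$ for all $j\le k$ and error at least $\eta_k/N$.

Put $\chi_j=N^{-4}\eta_j$. Then $\chi_{j+1}=N^{-8}\eta_j^p\ge\chi_j^p$ and $\chi_0\ge\tau N^{-8}$. Hence
$$\eta_k/N\ge\chi_k\ge(\tau N^{-8})^{p^k}.$$
Lemma A.1 removes the perturbation. ∎

**Proof of Corollary 2.7.** Suppose the bounds on the $u_i$ in $\Omega$ hold. Then $e_0\le C'\tau$, the nonzero singular values of the unfoldings are of order one, and the nonzero row norms are at least $1/(4\sqrt n)$.

By Fact B.4 and Markov's inequality for $\|\mathcal A\|_F^2$, the pair $(\mathcal A,X_\star)$ is $(p,n^{d+1})$-regular with conditional probability at least $1-C/n$. Theorem 2.3 gives the first inequality. The second follows from $(\tau n^C)^p\le(\tau n^C)^2\le\tau n^{-C}$. The third is Theorem 2.6 with $N\le n^d$. ∎

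**Proof of Theorem 2.8.** Outside an event of exponentially small probability, $\Omega$ holds for every summand. Then $\delta_0\ge1/4\ge\beta^\ell$.

For $j=0,\dots,k$, condition on all summands except the one with index $\ell+j$, and regard their sum as $X_0$. Apply Proposition A.4 with
$$\tau=1,\qquad p=2,\qquad\eta=N^{-3},\qquad t=\omega=\beta^{\ell+j}.$$
For $j<k$, it passes from $\delta_j\ge\beta^{\ell+j}$ to $\delta_{j+1}\ge\beta^{\ell+j+1}$. For $j=k$, it gives error at least $\beta^{\ell+k}N^{-4}\ge\beta^{\ell+k+1}$. A union bound and Lemma A.1 finish the proof. ∎

## Appendix B: Technical Addendum

### B.1 Auxiliary Results

**Fact B.1** (Gaussian concentration and the Poincaré inequality [BLM13]). If $f\ge0$ is $L$-Lipschitz on $\mathbb R^s$ and $b\sim\mathcal N(0,\mathrm{Id}/s)$, then
$$\mathbb P\big(|f(b)-(\mathbb Ef^2)^{1/2}|>L(t+s^{-1/2})\big)\le2e^{-st^2/2}.$$

**Fact B.2** ([Rem36]). If $\psi$ is a univariate polynomial of degree at most $D$ and $E\subset[0,2]$ has positive measure, then
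$$\max_{[0,2]}|\psi|\le(8/|E|)^D\sup_E|\psi|.$$

**Fact B.3** ([War68, PR93]). A family of $M$ real polynomials of degree at most $D$ in $v\le M$ variables has at most $(8eDM/v)^v$ sign patterns in $\{-,0,+\}^M$.

**Fact B.4** ([SST06]). A standard Gaussian $D\times D$ matrix $G$ satisfies $\mathbb P(\sigma_D(G)\le t/\sqrt D)\le2.35\,t$.

We need one consequence of Fact B.2. If $\psi$ is a polynomial of degree at most $D$ on $\mathbb R^{s_i}$, then
$$\mathbb P\big(\|b_i\|\le2,\ |\psi(b_i)|\ge N^{-D}|\psi(0)|\big)\ge1/2. \tag{10}$$
Indeed, condition on the direction of $b_i$. By Fact B.2, the radii in $[0,2]$ that violate the second inequality have measure at most $8/N$. The radius has density at most $C\sqrt{s_i}\le C\sqrt N$, and it exceeds $2$ with probability at most $1/4$.

### B.2 Proof of Lemma A.1

Fix the random seed by Fubini's theorem, and let $\epsilon>0$. By Lusin's theorem, each of the $k+1$ decision rules is continuous on a compact set that contains its argument with probability at least $1-\epsilon$. Extend these restrictions continuously by Tietze's theorem.

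With probability at least $1-(k+1)\epsilon$, the exact run of the continuous method equals the original run, and its systems are nonsingular. On this event, induction over the rounds shows that the perturbed run does not abort for small $\xi$, and that its output tends to $\widehat X$ as $\xi\to0$. Fatou's lemma gives
$$\mathbb P(\|\widehat X-X_\star\|<t)\le\alpha+(k+1)\epsilon.$$
Let $\epsilon\to0$. ∎

### B.3 Proof of Lemma A.2

Let $\pi$ be the Gaussian density of $x$, and $\varphi$ the noise density in the relevant dimension. On runs that have not aborted, $(x,\mathbf w)$ has the density
$$f(x,\mathbf w)=\pi(x)\,\varphi(w_0-\mathcal AX)\prod_{l=1}^j\varphi\big(K_l(\mathcal A)w_l-z_l\big)\,|\det K_l(\mathcal A)|.$$
By (9), the map $T_b$ preserves every factor $\varphi$. Fix $\mathbf w$.

**Step 1: change of variables.** The move leaves $H=P_{\Lambda_j}\mathcal A$ unchanged. For fixed $H$ and $b$, step $i$ translates $u_i$ by a Borel function of the other factors. Hence $u\mapsto u'$ is a bijection that preserves Lebesgue measure.

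For fixed $(H,u)$, the remaining rows of $\mathcal A$ are multiplied by $R$, and
$$\det R=\frac{\|\phi\|^2}{\langle\phi,X'\rangle},\qquad R^{-1}=\mathrm{Id}+\frac{\Delta\phi^*}{\|\phi\|^2}.$$
Thus $T_b$ is injective. By Fubini's theorem, it transforms Lebesgue measure with Jacobian $J=(\det R)^{m-\dim\Lambda_j}$.

**Step 2: a polynomial.** Fix $x'=(\mathcal A',u')$ with $(x',\mathbf w)\in\mathcal E$. For a tensor $Y$, put $\phi_Y=P_{V_j^\perp}Y$ and
$$\Psi(Y)=\prod_{l=1}^j\|\phi_Y\|^{4q}\det K_l\Big(\mathcal A'+\frac{\mathcal A'(X'-Y)\,\phi_Y^*}{\|\phi_Y\|^2}\Big).$$
A rank-one change of $\mathcal A'$ changes $K_l$ by a matrix of rank at most $2q$. The expansion of the determinant in this change therefore stops at degree $2q$. The numerator and denominator of the change are quadratic in $Y$. So $\Psi$ extends to a polynomial of degree at most $4kq$.

Undo the steps of the move in the order $i=d,\dots,1$. Given $x'$ and $b_{i+1},\dots,b_d$, the space $E_i$ is determined, and undoing step $i$ changes the tensor by a linear function of $b_i$. Apply (10) at each step. With probability at least $2^{-d}$ over $b$, the event $\mathcal B$ holds and the resulting tensor $X$ satisfies
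$$|\Psi(X)|\ge N^{-4dkq}|\Psi(X')|. \tag{11}$$
Call such $b$ *good for $x'$*.

**Step 3: comparison of densities.** For good $b$,
$$\|\Delta\|\le C\omega\eta\le CN^{-3}\|\phi_{X'}\|.$$
Hence $\vartheta:=\|\Delta\|/\|\phi\|\le CN^{-3}$ and $\langle\phi,X'\rangle\ge(1-\vartheta)\|\phi\|^2>0$. So $x'=T_bx$ for the state $x=(\mathcal A'R^{-1},u)$.

Using $m\le N$, $x'\in\Omega$ and $\|\mathcal A\|_F\le(1+\vartheta)\|\mathcal A'\|_F$, we find
$$J\le(1-\vartheta)^{-m}\le2,$$
$$\log\frac{\pi(x')}{\pi(x)}\le3mN\vartheta+\sum_i\frac{s_i(8\tau\eta+4\eta^2)}{2\tau^2}\le1.$$
The products of the determinants at $x$ and $x'$ are $\Psi(X)/\|\phi\|^{4jq}$ and $\Psi(X')/\|\phi_{X'}\|^{4jq}$. Since $\|\phi\|\le2\|\phi_{X'}\|$, inequality (11) now gives
$$f(x',\mathbf w)\,J\le N^{Ckq}f(x,\mathbf w).$$

**Step 4: integration.** Insert the indicator that $b$ is good and substitute $x'=T_bx$:
$$\begin{aligned}\mathbb P(\mathcal E)&\le2^d\,\mathbb E_b\int_{\mathcal E}\mathbf 1[b\text{ good for }x']\,f(x',\mathbf w)\,dx'\,d\mathbf w\\&\le2^dN^{Ckq}\int f(x,\mathbf w)\,\mathbb P_b\big(\mathcal B,(T_bx,\mathbf w)\in\mathcal E\big)\,dx\,d\mathbf w.\end{aligned}$$
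The claim follows from $\int f\le1$, after enlarging $C$. ∎

### B.4 Proof of Lemma A.3

Form the projections $Q_I$ of (1) at $u_1\otimes\dots\otimes u_d$, and let $\mathcal L=\operatorname{ran}\sum_{|I|=p}Q_I$. Let $\Pi_\theta$ project onto $\mathcal L\cap(\operatorname{ran}M(\theta))^\perp$. Since $D_{p-1}\le2^dD_p/(\nu-1)$,
$$\operatorname{tr}\Pi_\theta\ge\gamma D_p/2-D_{p-1}\ge\gamma D_p/4.$$

Put
$$G(h)=\sum_{|I|=p}\ \bigotimes_{i\in I}h_i\otimes\bigotimes_{i\notin I}u_i.$$
Expand $\bigotimes_i(u_i+\eta h_i)$ in powers of $\eta$. The terms of degree less than $p$ are orthogonal to $\mathcal L$. On $\mathcal B$ we therefore have $\|G(h)\|\le4^d$ and
$$\operatorname{dist}\big(u_1'\otimes\dots\otimes u_d',\operatorname{ran}M(\theta)\big)\ge\eta^p\big(\|\Pi_\theta G(h)\|-4^d\eta\big). \tag{12}$$

**Step 1: a fixed $\theta$.** Let $g$ be an independent copy of $b$, and define
$$\Phi_i=\mathbb E_g\|\Pi_\theta G(h_1,\dots,h_i,g_{i+1},\dots,g_d)\|^2.$$
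The summands of $G(g)$ are uncorrelated. The one indexed by $I$ has covariance at least $4^{-d}Q_I/\prod_{i\in I}s_i$, and $\prod_{i\in I}s_i\le2^dD_p$. Thus
$$\Phi_0\ge8^{-d}\gamma/4=:c_0^2.$$

Condition on $b_1,\dots,b_{i-1}$, all of norm at most $2$. Since $G$ is affine in each argument, $\Phi_i=\|v+\Gamma h_i\|^2$. Here $v$ lies in the Hilbert space of square-integrable tensor-valued functions of $g$, and $\Gamma$ is a linear map into that space with $\|\Gamma\|\le4^d$. Consequently,
$$\Phi_{i-1}=\|v\|^2+\frac{\|\Gamma\|_F^2}{s_i},\qquad\mathbb E_{b_i}\Phi_i=\|v\|^2+\frac{\|\Gamma P_{E_i}\|_F^2}{s_i}\ge\Phi_{i-1}-\frac{16^dkq}{\nu}.$$

Let $t=c_0/(4d\,4^d)$. For small $a$ we have $\sqrt{kq/\nu}+\nu^{-1/2}\le t$. Fact B.1 then gives
$$\sqrt{\Phi_i}\ge\sqrt{\Phi_{i-1}}-c_0/(2d)$$
outside an event of conditional probability $2e^{-\nu t^2/2}$. Summing over $i$,
$$\mathbb P_b\big(\mathcal B,\ \|\Pi_\theta G(h)\|<c_0/2\big)\le2d\,e^{-\nu t^2/2}. \tag{13}$$

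**Step 2: a net.** Let $\widetilde M(\theta)=[M(\theta),P_{\mathcal L^\perp}]$. As $\lambda\to0$,
$$\Pi_{\theta,\lambda}:=\lambda^2\big(\widetilde M\widetilde M^*+\lambda^2\mathrm{Id}\big)^{-1}\longrightarrow\Pi_\theta.$$
For each $\theta$, choose $\lambda(\theta)\ne0$ with $\|\Pi_{\theta,\lambda(\theta)}-\Pi_\theta\|\le1/(3N)$.

For $\lambda\neq0$, the entries of $\Pi_{\theta,\lambda}$ lie in $[-1,1]$. By Cramer's rule, they are ratios of polynomials in $(\theta,\lambda)$ of degree at most $4N$, with positive denominator. Compare every entry with every multiple of $1/(3N^2)$ in $[-1,1]$. The outcomes are the signs of at most $7N^4$ polynomials in $2q+1$ variables. By Fact B.3, there are at most $N^{Cq}$ sign patterns.

Two matrices $\Pi_{\theta,\lambda}$ with the same pattern differ by at most $1/(3N)$ in Frobenius norm. Choosing one $\theta$ for each pattern attained at the points $(\theta,\lambda(\theta))$ thus gives a $1/N$-net of $\{\Pi_\theta\}$ in operator norm.

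Apply (13) to the net. On $\mathcal B$, outside an event of probability $2dN^{Cq}e^{-\nu t^2/2}$, the right-hand side of (12) is at least
$$\eta^p\big(c_0/2-4^d/N-4^d\eta\big)\ge\eta^p/N$$
for all $\theta$. This proves the lemma with $c_1=t^2/2$, which does not depend on $a$. ∎
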